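# Rank-based estimation and variable selection with censored data, without sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many covariates the semiparametric accelerated failure time model can contain before its individual coefficients cease to be estimable. No sparsity is assumed, and censoring may depend on the covariates in any way. We require that the covariates are sub-Gaussian and well conditioned among uncensored subjects, that the coefficient vector has bounded Euclidean norm, and that the errors have a bounded density and a bounded logarithmic moment. Under these conditions, the $p$ coefficients can be estimated from $n$ observations consistently in the maximum norm, uniformly over the model, if and only if $p\le n^{1+o(1)}$.

The estimator follows the gradient path of the population Gehan loss by means of independent replicates. When $p$ is proportional to $n$, with any ratio, the minimax error lies between two negative powers of $\log n$. In that regime, thresholding consistently recovers the part of the coefficient vector above any level of larger order than $n^{-1/2}$. Beyond the dimension threshold, consistency is impossible even with standard normal covariates, exponential lifetimes and arbitrarily light censoring. Under analogous conditions the same threshold holds for the Cox model. The constants in the construction are too large for practical use.

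**Keywords** Accelerated failure time model; Covariate-dependent censoring; Gehan-type loss function; Minimax lower bound; Proportional asymptotics; Variable selection

## 1 Introduction

The accelerated failure time model ties the survival time $T_i$ of the $i$th subject to a $p$-vector of covariates $X_i$ through

$$\log T_i=\beta_0^TX_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where the error distribution is unknown. With censoring times $C_i\in[0,\infty]$, one observes independent and identically distributed triples $(\tilde T_i,\Delta_i,X_i)$, where $\tilde T_i=T_i\wedge C_i$ and $\Delta_i=1_{\{T_i\le C_i\}}$. The usual assumption is that $\varepsilon_i$ is independent of $(X_i,C_i)$. It leaves the law of $C_i$ given $X_i$ free, and rank methods are valued because they need no model for that law. Writing $e_i(\beta)=\log\tilde T_i-\beta^TX_i$, the Gehan loss is

$$L_G(\beta)=n^{-1}\sum_{i=1}^n\sum_{j=1}^n\Delta_i\{e_j(\beta)-e_i(\beta)\}^+ .$$

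It is convex (Fygenson and Ritov 1994) and can be minimized by linear programming (Jin et al. 2003).

Xu et al. (2010) added a weighted $\ell_1$ penalty to this loss and established oracle properties for fixed $p$. Related selection procedures are due to Johnson (2008), Cai et al. (2009), Suder and Molstad (2022) and Seon et al. (2026). Okuno et al. (2026) debias a Gehan-type equation using estimated nuisance functions. As far as we know, the guarantees available for such methods concern settings in which the whole regression function can be estimated consistently.

Xu et al. (2010, Remark 1 and Table 5) caution that oracle properties say little about weak effects. If weak effects are numerous and $p$ is comparable to $n$, the predictor $\beta_0^TX$ cannot be estimated consistently at all. Its unlearned part then acts as a frailty that may influence both failure and censoring. It is therefore not clear that even one coefficient, such as a treatment effect, can be recovered.

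This regime has been studied mainly for other models. Sur and Candès (2019) showed that the logistic maximum likelihood estimator remains biased when $p/n$ has a positive limit. Their correction, and those of Bellec (2022), Celentano and Wainwright (2023) and Chen et al. (2024), are built on Gaussian designs or designs that behave like them. General bias reduction methods (Koltchinskii 2022; Lin et al. 2024) need smoothness and $p=o(n)$.

The closest results concern the explained variance in an uncensored linear model with unknown design covariance. Kong and Valiant (2018) estimate it to any fixed accuracy with fewer observations than covariates. Verzelen and Gassiat (2018) show that consistency is impossible when $p\ge n^{1+\gamma}$.

In this article we find the dimension threshold for censored regression. Under conditions (C1)–(C3) below, which bound the tails and conditioning of the design, the norm of $\beta_0$, and the density and tails of the errors, uniformly consistent estimation of all coefficients is possible exactly when $\limsup\log p/\log n\le1$. The positive half rests on a fact about convex risks: a number of observations that is polynomial in $1/\eta$, and independent of $p$, suffices for an estimator whose bias vector has Euclidean norm at most $\eta$. The negative half holds for a known $N(0,I_p)$ design, so there the obstruction comes from censoring.

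Several ingredients are borrowed. Polynomial approximation followed by unbiased estimation is used by Cai and Low (2011) and Kong and Valiant (2018), and is related to the higher-order $U$-statistics of Robins et al. (2008). Products of independent replicates remove measurement error in Hausman et al. (1991). Smoothed Gehan functions appear in Heller (2007), and moment matching along a hidden direction in Diakonikolas et al. (2017). What we add is a graded expansion along the gradient path of a nonsmooth convex risk, and a pair of censoring mechanisms that conceal a change in one coefficient.

Section 2 defines the estimator and states the main results. Section 3 treats computation, tuning and variable selection. Section 4 covers multivariate failure times and two other models, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The replicated Gehan estimator

Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For $K\ge1$, let $\mathcal P(p,K)$ be the set of models satisfying the following conditions for every unit vector $v\in\mathbb R^p$.

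**(C1)** $\|v^T(X-EX)\|_q\le K\sqrt q$ for all $q\ge2$.

**(C2)** $\|\beta_0\|\le K$. The error $\varepsilon$ is independent of $(X,C)$, has a density bounded by $K$, and satisfies $E\log(1+|\varepsilon|)\le K$.

**(C3)** $E[\Delta_1\Delta_2\{v^T(X_1-X_2)\}^2]\ge1/K$.

The left side of (C3) equals $2P(\Delta=1)^2\operatorname{var}(v^TX\mid\Delta=1)$. The covariates may be discrete and dependent, and their distribution is unknown. Nothing else is assumed about censoring.

For a pair of subjects, put

$$\xi=X_2-X_1,\qquad A=\begin{cases}\log\tilde T_2-\log\tilde T_1,&\Delta_1=1,\\-\infty,&\Delta_1=0.\end{cases}$$

The pair contributes $(A-\xi^T\beta)^+$ to the Gehan loss. The centered population loss and its negative gradient are

$$L(\beta)=E\{(A-\xi^T\beta)^+-(A-\xi^T\beta_0)^+\},\qquad U(\beta)=E\{\xi1_{\{A>\xi^T\beta\}}\}.$$

Gradient descent on $L$ approaches $\beta_0$ at a rate that does not depend on $p$. Its iterates cannot be estimated accurately, but they can be estimated nearly without bias. To pass from one iterate to the next, we approximate the indicator in $U$ by a polynomial in the earlier increments. We then estimate each power by a product of independent replicates.

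Let $\Psi$ be the distribution function with density $(3/8\pi)\{\sin(x/4)/(x/4)\}^4$. Write $\Psi^{(k)}$ for its $k$th derivative, with $\Psi^{(k)}(-\infty)=0$ for $k\ge0$. The estimator uses constants $\tau,\rho\in(0,1)$ and $m,D\ge1$, which depend only on $K$ and are chosen in Proposition 2. Set

$$m_t=m\rho^{-t},\qquad D_j=\lceil D\rho^{-2j}\rceil .$$

Divide the sample into disjoint blocks, each consisting of $N$ disjoint pairs. Define random vectors $Z_1,Z_2,\dots$ recursively by

$$Z_{t+1}=\frac\tau N\sum_{i=1}^N\xi_i\sum_{k}\Psi^{(|k|)}(m_tA_i)\prod_{s=1}^t\left\{\frac1{k_s!}\prod_{l=1}^{k_s}\big(-m_t\,\xi_i^TZ_s^{(l)}\big)\right\},\qquad t\ge0. \tag{1}$$

Here $k=(k_1,\dots,k_t)$ ranges over $0\le k_s\le D_{t-s}$, and $|k|=\sum_sk_s$. Empty products equal one, so $Z_1=\tau N^{-1}\sum_i\xi_i\Psi(mA_i)$. The pairs $(A_i,\xi_i)$ come from a new block. The $Z_s^{(l)}$ are copies of $Z_s$, all computed from mutually disjoint sets of other blocks. The estimator is

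$$\hat\beta=Z_1+\dots+Z_J,$$

where the summands also use disjoint blocks and $N$ is as large as the sample allows. Recent increments are noisy but small, and they receive low degrees in (1). This keeps the number of blocks polynomial in the desired accuracy.

**Theorem 1** (Bias and variance) *There is a constant $a=a(K)\ge1$ with the following property. For $0<\eta\le1/2$, one can choose $J=J(K,\eta)$ so that, for all $p$, all $n\ge\eta^{-a}$ and all models in $\mathcal P(p,K)$,*

**a.** $\|E\hat\beta-\beta_0\|\le\eta$;

**b.** $\sup_{\|v\|=1}\|v^T(\hat\beta-E\hat\beta)\|_4\le n^{-1/2}\Omega$, *where* $\Omega=(2+p/n)^{\eta^{-a}}$.

Thus, when $p=O(n)$, the whole bias vector can be made as small as any fixed tolerance, while each coordinate fluctuates at the rate $n^{-1/2}$. The tradeoff between the two is governed by

$$d=\frac{\log n}{\log(2+p/n)} .$$

**Theorem 2** (Consistency) *There is $d_0=d_0(K)$ such that, whenever $d\ge d_0$, the estimator with $\eta=d^{-1/(2a)}$ satisfies*

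$$\sup_{\mathcal P(p,K)}E\|\hat\beta-\beta_0\|_\infty\le2d^{-1/(2a)} .$$

The next result concerns the first coordinate $\beta_{01}$ of $\beta_0$.

**Theorem 3** (Lower bounds) *There is an absolute constant $K_0$ for which the following holds. Let $K\ge K_0$, $\gamma>0$ and $\pi_0\in(0,1)$. Let $\mathcal G$ consist of the models in $\mathcal P(p,K)$ with $X\sim N(0,I_p)$ and $P(\Delta=0)\le\pi_0$. There is $c=c(\gamma,\pi_0)>0$ such that every sequence of estimators $\tilde\beta_1$ has these properties.*

**a.** *If $p\ge n^{1+\gamma}$, then $\liminf_n\sup_{\mathcal G}P(|\tilde\beta_1-\beta_{01}|\ge c)\ge1/2$. This remains true if $e^\varepsilon$ is known to be standard exponential.*

**b.** *If $p\ge\gamma n$, then $\liminf_n\sup_{\mathcal G}P\{|\tilde\beta_1-\beta_{01}|\ge c(\log n)^{-10}\}\ge1/2$.*

Since $d\to\infty$ exactly when $\limsup\log p/\log n\le1$, the two theorems give the threshold.

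**Corollary 1** (Dimension threshold) *Let $K\ge K_0$ and $p=p_n$, and let $\mathcal R_n=\inf_{\tilde\beta}\sup_{\mathcal P(p,K)}E\|\tilde\beta-\beta_0\|_\infty$. Then*

$$\mathcal R_n\to0\quad\text{if and only if}\quad\limsup_n\frac{\log p}{\log n}\le1 .$$

*If $p/n$ stays in a compact subset of $(0,\infty)$, then $c(\log n)^{-10}\le\mathcal R_n\le C(\log n)^{-1/(2a)}$ for large $n$ and some constants $c,C>0$.*

**Remark 1.** Suppose that $X\sim N(0,I_p)$ and that $C$ is absent or independent of $(X,\varepsilon)$. All covariates but the first can then be absorbed into the error. This leaves an accelerated failure time model with one covariate, in which $p$ plays no role. Theorem 3 shows that an arbitrarily small amount of covariate-dependent censoring removes this freedom.

## 3 Computation and tuning parameter selection

Evaluating (1) for one pair requires inner products with the replicates, followed by the multiplication of $t$ polynomials in one variable. The coefficients of the product are then matched with the derivatives of $\Psi$. The total degree is at most a power of $1/\eta$. Hence $\hat\beta$ costs $np\,\eta^{-O(1)}$ arithmetic operations and evaluations of derivatives of $\Psi$, with an exponent depending on $K$. No density is estimated and no matrix is inverted. The classes $\mathcal P(p,K)$ increase with $K$, so an upper bound for $K$ suffices.

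For selection, let $s_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)^+$, applied coordinatewise. The vector $s_\lambda(\hat\beta)$ minimizes

$$\tfrac12\|\beta-\hat\beta\|^2+\lambda\sum_{j=1}^p|\beta_j|,$$

a penalized quadratic criterion in the spirit of Wang and Leng (2007). Without sparsity, its natural target is $s_\lambda(\beta_0)$, the part of $\beta_0$ that rises above $\lambda$. Define the selected set by $\hat S=\{j:|\hat\beta_j|>2\lambda\}$.

**Theorem 4** (Selection) *In the setting of Theorem 1, let $\lambda\ge n^{-1/2}\Omega^3$. There is $C=C(K)$ such that*

**a.** $E\|s_\lambda(\hat\beta)-s_\lambda(\beta_0)\|^2\le C\eta^2$;

**b.** $E\Big[\lambda^2\,\#\{j\in\hat S:|\beta_{0j}|\le\lambda\}+\sum_{j\notin\hat S,\ |\beta_{0j}|\ge3\lambda}\beta_{0j}^2\Big]\le C\eta^2$.

If $p=O(n)$, any $\lambda$ with $\sqrt n\lambda\to\infty$ is allowed when $\eta\to0$ slowly enough. If $p\le n^{1+o(1)}$, the choice of $\eta$ in Theorem 2 allows $\lambda=n^{-1/2+3/\sqrt d}=n^{-1/2+o(1)}$.

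For example, suppose that $s$ coefficients are at least $3\lambda$ in magnitude, the others are at most $\lambda$, and $s\lambda^2$ is bounded away from zero. The expected numbers of wrong inclusions and omissions are then $o(s)$. The weak coefficients may all be nonzero and may carry most of the signal.

## 4 Extensions

### 4.1 Multivariate failure time data

Consider the marginal models of Jin et al. (2006). For multiple events, each event type provides a univariate sample. For clustered data, one member from each cluster does so. If that sample is independent and identically distributed and satisfies (C1)–(C3), Theorems 1, 2 and 4 apply directly, with $n$ the number of subjects or clusters. The dependence within a subject or cluster is unrestricted.

### 4.2 Proportional hazards and logistic regression

The upper bounds use only three properties of $(A,\xi)$, listed in Proposition 1. Other models can be given the same form. Let $\zeta$ be an auxiliary standard logistic variable, drawn independently for each term.

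**Theorem 5** *Theorems 1, 2 and 4 hold in each of the following settings, with $\|\beta_0\|\le K$.*

**a.** *The Cox model $P(T>t\mid X,C)=\exp\{-\Lambda_0(t)e^{-\beta_0^TX}\}$, where $\Lambda_0$ is unknown and continuous with $\Lambda_0(0)=0$ and $\Lambda_0(\infty)=\infty$, under (C1) and (C3). Take $\xi=X_2-X_1$. Take $A=\zeta$ if $\Delta_1=1$ and $\tilde T_1<\tilde T_2$, and $A=-\infty$ otherwise.*

**b.** *The logistic model $P(Y=y\mid X)=(1+e^{-y\beta_0^TX})^{-1}$, $y=\pm1$, when $\|v^TX\|_q\le K\sqrt q$ and $E(v^TX)^2\ge1/K$ for all unit $v$ and $q\ge2$. Take $\xi=YX$ and $A=\zeta$.*

Exponential regression is a Cox model, so Theorem 3(a) applies to the class in (a) when $K\ge K_0$. The threshold $p\le n^{1+o(1)}$ is therefore sharp for the Cox model as well. We claim no lower bound for (b).

## 5 Discussion

Under (C1)–(C3), the limit for estimating individual effects from censored data without sparsity is $p=n^{1+o(1)}$. This lies beyond the range in which the linear predictor can be learned. Convexity of the Gehan loss is what makes this possible, because it provides a short population path to $\beta_0$ whatever the censoring mechanism.

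The results have three limitations. First, the constants in (1) are very large, so the estimator is a proof of attainability and we report no numerical study. Second, the two exponents of $\log n$ in Corollary 1 do not match, and the exponent in the upper bound depends on $K$. Third, we do not construct confidence intervals. By Theorem 3(b), uniformly valid intervals for a specified coefficient cannot shrink at a polynomial rate over this class when $p\asymp n$. It would be useful to know which restrictions on censoring restore faster rates, and whether reusing observations across blocks leads to a practical procedure.

## Appendix

### Proofs of Theorems 1, 2, 4 and 5

We first establish three properties of the population loss (Proposition 1). These alone are used to control the mean (Proposition 2) and the fluctuations (Proposition 3) of the estimator. In this part, $c$ and $C$ denote positive constants depending only on $K$.

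**Proposition 1** *Under (C1)–(C3) there is $H=H(K)\ge1$ such that:*

**(H1)** $\|\beta_0\|\le H$, *and* $\|v^T\xi\|_q\le H\sqrt q$ *for unit $v$ and $q\ge2$;*

**(H2)** *given $\xi$, the restriction of the law of $A$ to $\mathbb R$ has a density bounded by $H$;*

**(H3)** $L(\beta_0+h)\ge H^{-1}\min(\|h\|,\|h\|^2)$ *for all $h$.*

*Proof.* Property (H1) holds with $H\ge2K$. On $\{\Delta_1=1\}$ we have $A=\log\tilde T_2-\beta_0^TX_1-\varepsilon_1$, and $\varepsilon_1$ is independent of the other variables in this expression and of $\xi$. This gives (H2).

For (H3), let $h\ne0$, and put $g=A-\xi^T\beta_0$, $x=\xi^Th$ and $c_i=\log C_i-\beta_0^TX_i$. Let $F$ be the error distribution. Given the covariates and censoring times, the probability of $\{g>0\}$ is $\int_{-\infty}^{c_1\wedge c_2}(1-F)\,dF$. This is symmetric in the two subjects, while $x$ is antisymmetric, so $E(x1_{\{g>0\}})=0$. Therefore $L(\beta_0+h)=ER$, where

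$$R=(g-x)^+-g^++x1_{\{g>0\}}=(x-g)^+1_{\{g>0\}}+(g-x)^+1_{\{g\le0\}}\ge0 .$$

Moreover, $R\ge|x|/2$ whenever $0<g/x\le1/2$.

Let $v=h/\|h\|$ and $\kappa=1/(32K^3)$. Choose $t_*$ with $F(t_*)=\kappa$, and let $B=\{c_1\wedge c_2>t_*\}$. Then

$$\Delta_1\Delta_2\le1_B+1_{\{\varepsilon_1\le t_*\}}+1_{\{\varepsilon_2\le t_*\}} .$$

Since $E(v^T\xi)^2\le8K^2$, condition (C3) gives $E\{1_B(v^T\xi)^2\}\ge1/(2K)$. Put $B'=B\cap\{(v^T\xi)^2\ge1/(4K)\}$. Then $E\{1_{B'}(v^T\xi)^2\}\ge1/(4K)$. As $\|v^T\xi\|_4\le4K$, the Cauchy–Schwarz inequality yields $P(B')\ge(4K)^{-6}$.

By (C2) there is $M=M(K)\ge1$ such that $I=[-M,M]\cap(-\infty,t_*]$ has $F$-probability at least $\kappa/2$. For $0<s\le1$, partition $[-M,M]$ into $\lceil2M/s\rceil$ intervals of length at most $s$. Cauchy–Schwarz and symmetry give, for either sign,

$$P\{\varepsilon_1,\varepsilon_2\in I,\ 0<\pm(\varepsilon_2-\varepsilon_1)\le s\}\ge\frac{\kappa^2}{8\lceil2M/s\rceil}\ge cs .$$

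The errors are independent of $(B',x)$. On $B'\cap\{\varepsilon_1,\varepsilon_2\in I\}$ both subjects are uncensored, so $g=\varepsilon_2-\varepsilon_1$. Taking $s=\min\{1,\|h\|/(4\sqrt K)\}$ and the sign of $x$, we obtain $ER\ge c\|h\|\min(1,\|h\|)$. ∎

Write $z_t=EZ_t$ and $b_t=z_1+\dots+z_t$, with $b_0=0$.

**Proposition 2** *Under (H1)–(H3), the constants $\tau,\rho,m,D$ can be chosen, depending only on $H$, so that $\|b_t-\beta_0\|\le H\rho^t$ for all $t$, $N$ and $p$.*

*Proof.* By (H1) and (H2), $L$ is differentiable with gradient $-U$, and $U$ is Lipschitz with constant $2H^3$. By (H3), $U(\beta_0)=0$. For $\|h\|\le H$, convexity gives

$$-h^TU(\beta_0+h)\ge L(\beta_0+h)\ge H^{-2}\|h\|^2 .$$

Take $\tau=1/(4H^8)$ and $\rho_0=\{1-1/(4H^{10})\}^{1/2}$. Expanding the square shows that

$$\|h+\tau U(\beta_0+h)\|\le\rho_0\|h\|,\qquad\|h\|\le H. \tag{2}$$

Put $\rho=(1+\rho_0)/2$ and $\mu=\int|y|\,d\Psi(y)<\infty$. Choose $m\ge1$ so that

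$$\tau(2\mu H^2+H)/m\le(\rho-\rho_0)H. \tag{3}$$

The density $\Psi'$ has Fourier transform supported in $[-1,1]$. Fourier inversion gives $\sup|\Psi^{(k)}|\le1$ for all $k\ge0$. Bernstein's inequality states that an integrable function $f$ with Fourier transform supported in $[-1,1]$ satisfies $\int|f'|\le\int|f|$ (Boas 1954, Chap. 11). Hence $\int|\Psi^{(k)}|\le1$ for all $k\ge1$.

We use induction on $t$. The case $t=0$ is in (H1). Suppose the claim holds up to $t$, so that $\|z_s\|\le2H\rho^{s-1}$ for $s\le t$. Set $x_s=m_t\xi^Tz_s$. For fixed $\xi$, define commuting operators on functions of $y\in\mathbb R$ by

$$(\mathsf S_sf)(y)=f(y-x_s),\qquad(\mathsf T_sf)(y)=\sum_{k=0}^{D_{t-s}}\frac{(-x_s)^k}{k!}f^{(k)}(y).$$

Independence of the replicates in (1) gives

$$z_{t+1}=\tau E\{\xi\,(\mathsf T_1\cdots\mathsf T_t\Psi)(m_tA)\},$$

whereas $(\mathsf S_1\cdots\mathsf S_t\Psi)(m_tA)=\Psi\{m_t(A-\xi^Tb_t)\}$.

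Since $\int|\Psi(y)-1_{\{y>0\}}|\,dy=\mu$, properties (H1) and (H2) imply

$$\big\|E[\xi\Psi\{m_t(A-\xi^Tb_t)\}]-U(b_t)\big\|\le2\mu H^2/m_t. \tag{4}$$

For the polynomial approximation, use the identity

$$\prod_s\mathsf S_s-\prod_s\mathsf T_s=\sum_{s=1}^t\Big(\prod_{r<s}\mathsf S_r\Big)(\mathsf S_s-\mathsf T_s)\Big(\prod_{r>s}\mathsf T_r\Big).$$

The function $(\prod_{r>s}\mathsf T_r)\Psi$ is a combination of derivatives of $\Psi$ whose absolute coefficients sum to at most $\exp(\sum_{r>s}|x_r|)$. Shifts preserve integrals. The integral form of Taylor's remainder therefore gives

$$\int\Big|\Big(\prod_s\mathsf S_s-\prod_s\mathsf T_s\Big)\Psi\Big|\,dy\le W:=\sum_{s=1}^t\frac{|x_s|^{D_{t-s}+1}}{(D_{t-s}+1)!}\exp\Big(\sum_{r>s}|x_r|\Big). \tag{5}$$

Put $j=t-s$ and $w=2H^2m/\rho$. Then $\|x_s\|_q\le w\rho^{-j}\sqrt q$ and

$$\Big\|\sum_{r>s}|x_r|\Big\|_q\le w(1-\rho)^{-1}\rho^{-j}\sqrt q .$$

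By the usual sub-Gaussian exponential bound, the exponential in (5) has $L^4$ norm at most $\exp(C_1\rho^{-2j})$, where $C_1$ does not depend on $D$ or $t$. If $D\ge2e^4w^2$ and $k=D_j+1$, then

$$\big\||x_s|^k/k!\big\|_2\le\big(ew\rho^{-j}\sqrt{2/k}\big)^k\le e^{-k}.$$

For unit $v$, Hölder's inequality now gives

$$E(|v^T\xi|W)\le2H\sum_{j\ge0}\exp\{-(D-C_1)\rho^{-2j}\}.$$

Fix $D$, independently of $t$, so large that this is at most one. By (H2) and (5), replacing the $\mathsf S_s$ by the $\mathsf T_s$ changes the expectation in (4) by at most $H/m_t$ in norm. Together with (3) and (4), this shows that

$$\|z_{t+1}-\tau U(b_t)\|\le(\rho-\rho_0)H\rho^t .$$

Inequality (2) completes the induction. ∎

**Proposition 3** *Let $\sigma_t=\sup_{\|v\|=1}\|v^T(Z_t-z_t)\|_4$ and $Q=2H+\sqrt{p/N}$. There is $\Lambda=\Lambda(H)\ge2$ such that $Z_t$ uses at most $\Lambda^t$ blocks and $\sigma_t\le N^{-1/2}Q^{\Lambda^t}$.*

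*Proof.* If $\Lambda\ge2\rho^{-3}$, then

$$\sum_{s=1}^tD_{t-s}\Lambda^s\le4D\Lambda^t. \tag{6}$$

The block counts satisfy $n_{t+1}=1+\sum_{s\le t}D_{t-s}n_s$. The first claim follows by induction when also $\Lambda\ge1+4D$.

Minkowski's inequality, applied to the sum of squared coordinates, shows that $\|Z_s-z_s\|$ has $L^4$ norm at most $\sqrt p\,\sigma_s$. Thus $R_s=2H+\sqrt p\,\sigma_s$ bounds $1$, $\|z_s\|$ and the $L^4$ norm of $\|Z_s\|$. Define

$$\ell_t=\sum_{j<t}D_j\le C\rho^{-2t},\qquad B_t=\{2Hm_t\sqrt{\ell_t+1}\}^{\ell_t+1},\qquad\Pi_t=\prod_{s\le t}R_s^{D_{t-s}} .$$

There are at most $2^{\ell_t}$ multi-indices in (1). Fix one of them, a unit vector $v$, and the values of the replicates. Project the corresponding term for one pair on $v$. By Hölder's inequality and (H1), its $L^4$ norm is at most $B_t$ times the product of the norms of the replicates it contains.

Let $\mathcal Z$ denote all the replicates. An average of $N$ independent copies of a variable $V$, once centered, has $L^4$ norm at most $3N^{-1/2}\|V\|_4$. Apply this conditionally on $\mathcal Z$. The $L^4$ norm of a product of independent variables factorizes, so

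$$\big\|v^T\{Z_{t+1}-E(Z_{t+1}\mid\mathcal Z)\}\big\|_4\le3N^{-1/2}2^{\ell_t}B_t\Pi_t. \tag{7}$$

Next, $v^TE(Z_{t+1}\mid\mathcal Z)$ is a sum of at most $2^{\ell_t}$ multilinear forms in the replicates. Each has at most $\ell_t$ arguments and norm at most $B_t$. Replace the arguments by their means one at a time. Given the other replicates, each resulting difference is a linear functional of a single $Z_s^{(l)}-z_s$. Its coefficient vector has norm at most $B_t$ times the product of the norms of the other arguments. The difference therefore has $L^4$ norm at most $B_t\Pi_t\sigma_s$, and

$$\big\|v^T\{E(Z_{t+1}\mid\mathcal Z)-z_{t+1}\}\big\|_4\le\ell_t2^{\ell_t}B_t\Pi_t\max_{s\le t}\sigma_s, \tag{8}$$

where the right side is zero for $t=0$.

Put $u_s=1+\sqrt N\sigma_s$, so that $R_s\le Qu_s$. By (7) and (8),

$$u_{t+1}\le2(\ell_t+3)2^{\ell_t}B_tQ^{\ell_t}\prod_{s\le t}u_s^{2D_{t-s}} .$$

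Since $Q\ge2$ and $\log B_t\le C(t+1)\rho^{-2t}\le C'\rho^{-3t}$, it follows that

$$\log u_{t+1}\le C_2\rho^{-3t}\log Q+2\sum_{s\le t}D_{t-s}\log u_s .$$

Enlarge $\Lambda$ so that $\Lambda\ge C_2+8D$. Then (6) and induction give $\log u_t\le\Lambda^t\log Q$. ∎

*Proof of Theorem 1.* Take the smallest $J$ with $H\rho^J\le\eta$. Then $1\le J\le C\log(1/\eta)$, and (a) follows from Proposition 2.

At most $2\Lambda^J$ blocks are needed. If $n\ge4\Lambda^J$, then $N\ge n/(8\Lambda^J)$, and hence $Q\le(2+p/n)^{CJ}$. By Proposition 3, the left side of (b) is at most

$$JN^{-1/2}Q^{\Lambda^J}\le n^{-1/2}(2+p/n)^{CJ\Lambda^J}.$$

Choose $a$ so that $4\Lambda^J$ and $CJ\Lambda^J$ are at most $\eta^{-a}$ for all $\eta\le1/2$. ∎

*Proof of Theorem 2.* We have $\eta^{-a}=\sqrt d$, $\Omega=n^{1/\sqrt d}$, $p\le n^{1+1/d}$ and $n\ge2^d$. For large $d$, Theorem 1 applies, and summing fourth moments over coordinates gives

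$$E\|\hat\beta-E\hat\beta\|_\infty\le p^{1/4}n^{-1/2}\Omega\le n^{-1/8}\le2^{-d/8}\le\eta .$$

Adding the bias proves the result. ∎

*Proof of Theorem 4.* Put $b=E\hat\beta$ and $e=\hat\beta-b$. The function $s_\lambda$ is 1-Lipschitz and vanishes on $[-\lambda,\lambda]$. Hence

$$\{s_\lambda(b_j+e_j)-s_\lambda(b_j)\}^2\le e_j^21_{\{|b_j|\vee|e_j|>\lambda/2\}}\le4e_j^2(b_j^2+e_j^2)/\lambda^2 .$$

We have $\|b\|\le K+1$ and $p/n\le\Omega$. The expected sum over $j$ is therefore at most

$$C\Omega^5/(n\lambda^2)\le C/\Omega\le C2^{-1/\eta}\le C'\eta^2 .$$

Also $\|s_\lambda(b)-s_\lambda(\beta_0)\|\le\eta$, which proves (a).

For an index counted in the first term of (b), $|s_\lambda(\hat\beta_j)-s_\lambda(\beta_{0j})|\ge\lambda$. For an index in the second term, this difference is at least $|\beta_{0j}|-2\lambda\ge|\beta_{0j}|/3$. Thus (b) follows from (a). ∎

*Proof of Theorem 5.* It suffices to verify (H1)–(H3), and the first two are immediate. Note that $E(\zeta-x)^+=\log(1+e^{-x})$. Let $\mathrm{KL}(x_0,x)$ be the Kullback–Leibler divergence between Bernoulli laws with logits $x_0$ and $x$.

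In the Cox model, condition on the covariates and censoring times. The identity of the subject who fails first is independent of $T_1\wedge T_2$, and it is subject 1 with probability $(1+e^{-\xi^T\beta_0})^{-1}$. Symmetrizing over the two subjects gives

$$L(\beta)=\tfrac12E\{1_{\{T_1\wedge T_2<C_1\wedge C_2\}}\mathrm{KL}(\xi^T\beta_0,\xi^T\beta)\}\ge\tfrac12E\{\Delta_1\Delta_2\mathrm{KL}(\xi^T\beta_0,\xi^T\beta)\}.$$

Let $\beta=\beta_0+rv$, with $\|v\|=1$ and $0\le r\le1$. On the event $B=\{|\xi^T\beta_0|\vee|\xi^Tv|\le M\}$, the divergence is at least $c(M)r^2(\xi^Tv)^2$. By (C1), (C3) and Cauchy–Schwarz,

$$E\{\Delta_1\Delta_21_B(\xi^Tv)^2\}\ge1/(2K)$$

for a sufficiently large $M=M(K)$. This proves (H3) for $r\le1$, and convexity extends it to $r>1$.

In the logistic model, $L(\beta)=E\,\mathrm{KL}(X^T\beta_0,X^T\beta)$, and the same truncation applies. ∎

### Proof of Theorem 3

Write $X=(u,X')$ with $X'\in\mathbb R^{p-1}$. In this part $v=\theta^TX'$ is a scalar, where $\theta$ is a unit vector, and $\phi$ is the standard normal density. Proposition 4 shows that two models are indistinguishable if they have the same low-order moments in $v$. We then construct such models with different values of $\beta_{01}$.

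**Proposition 4** *Let $p\ge4$. Let $f_0(o\mid u,v)$ and $f_1(o\mid u,v)$ be conditional densities with respect to a probability measure $\nu$, both bounded by $M\ge1$. Suppose that*

$$\int P(v)\{f_1(o\mid u,v)-f_0(o\mid u,v)\}\phi(v)\,dv=0 \tag{9}$$

*for almost all $(o,u)$ and all polynomials $P$ of degree at most $k$. Draw $\theta$ uniformly from the unit sphere. Given $\theta$, draw $n$ independent observations $(X,o)$ with $X\sim N(0,I_p)$ and conditional density $f_j$. Call the resulting law $\mathbb P_j$. Then, for $0<s<1$,*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le nM\big\{s^{k+1}+M^n(1-s^2)^{(p-2)/2}\big\}^{1/2}. \tag{10}$$

*Proof.* Change the observations from $f_0$ to $f_1$ one at a time. At a given step, the other $n-1$ observations $\mathcal D$ have the same joint law with $\theta$ before and after the change. Let $\mathbb Q=N(0,I_p)\otimes\nu$ and $g_\theta=(f_1-f_0)(o\mid u,\theta^TX')$. The total variation distance at this step is at most

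$$E\int|E(g_\theta\mid\mathcal D)|\,d\mathbb Q\le\Big(E\int g_\theta g_{\theta'}\,d\mathbb Q\Big)^{1/2},$$

where $\theta'$ is a conditionally independent draw from the posterior given $\mathcal D$.

Expand $f_1-f_0$ in orthonormal Hermite polynomials of $v$, with coefficients $g_l(o,u)$. By (9), these vanish for $l\le k$. Hence

$$\int g_\theta g_{\theta'}\,d\mathbb Q=\sum_{l>k}(\theta^T\theta')^l\int g_l^2\,d\mathbb Q\le M^2|\theta^T\theta'|^{k+1}.$$

Given $\theta$, the density of $\mathcal D$ with respect to $\mathbb Q^{n-1}$ is at most $M^n$. If $\mathcal D$ were drawn from $\mathbb Q^{n-1}$, with the same rule for drawing $\theta'$, then $\theta'$ would be independent of $\theta$. Therefore

$$P(|\theta^T\theta'|>s)\le M^nP(|\theta_1|>s)\le M^n(1-s^2)^{(p-2)/2}.$$

For the last bound, substitute $x^2=s^2+(1-s^2)y^2$ in the integral of the density of $\theta_1$, which is proportional to $(1-x^2)^{(p-4)/2}$. Summing over the $n$ steps proves (10). ∎

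*Proof of Theorem 3.* We may assume that $\pi_0\le1/24$.

**Step 1: failure times.** In model $j\in\{0,1\}$ take $\beta_0=(j\delta,\theta)$, with $\delta\in(0,1)$ chosen below. Give $e^\varepsilon$ the hazard function $t\mapsto\chi(\log t)$, where

- for (a), $\chi\equiv1$, and we set $t_0=0$;
- for (b), $\chi(x)=1-\cos(\omega x)$ with $\omega\ge2$, and we set $t_0=n^{-2}$.

In both cases $\int_{-\infty}^xe^y\chi(y)\,dy\ge e^x/2$. The density of $\varepsilon$ is thus at most $2e^x\exp(-e^x/2)$, and (C1) and (C2) hold with an absolute constant. The conditional hazard of $T$ is

$$\mu_j(t,u,v)=e^{-j\delta u-v}\chi(\log t-j\delta u-v).$$

When computing total variation, we replace the law of $T$ given $X$ by its law given $X$ and $T>t_0$. This changes the law of the sample by $O(nt_0)=o(1)$. The modified survival function is $S_j(t)=\exp(-\int_{t_0}^t\mu_j)$ for $t\ge t_0$.

**Step 2: censoring.** Fix a large $B\ge1$ and a small $\alpha\le1/3$, depending only on $\pi_0$, and require $\delta B\le1$. If $|u|>B$ or $|v|>B$, set $C=0$ in both models. Otherwise let

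$$P_j(C>t\mid X)=G_j(t\vee t_0,u,v)1_{\{t<B\}},\qquad t\ge0 .$$

The function $G_0$ does not depend on $(u,v)$. It decreases from $1-\alpha$ at $t_0$ to $1-2\alpha$ at $B$, linearly in $t$ for (a) and linearly in $\log t$ for (b). Put $y_0=S_0G_0$.

Let $P_0,\dots,P_k$ be the orthonormal polynomials for Lebesgue measure on $[-B,B]$. For fixed $(t,u)$ define

$$\Phi=(P_0,\dots,P_k,\mu_1P_0,\dots,\mu_1P_k)^T,\qquad\Gamma=\int_{-B}^B\Phi\Phi^T\,dv .$$

Let $r$ be the vector whose first $k+1$ entries are zero and whose remaining entries are $\int_{-B}^BP_l(\mu_0-\mu_1)y_0\phi\,dv$, $l=0,\dots,k$. Step 3 shows that $\Gamma$ is invertible. Set

$$w=\Phi^T\Gamma^{-1}r,\qquad y_1=y_0+w/\phi,\qquad G_1=y_1/S_1 .$$

Since $\int_{-B}^B\Phi w\,dv=r$, every polynomial $P$ of degree at most $k$ satisfies

$$\int_{-B}^BP(y_1-y_0)\phi\,dv=0,\qquad\int_{-B}^BP(\mu_1y_1-\mu_0y_0)\phi\,dv=0. \tag{11}$$

We will choose $\delta$ so that, for $|u|,|v|\le B$ and $t_0\le t\le B$,

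$$|G_1-G_0|\le\alpha,\qquad|\partial_t(G_1-G_0)|\le-\partial_tG_0. \tag{12}$$

Then $G_1$ is nonincreasing with values in $[0,1]$, so it defines a censoring distribution.

In either of the original models, the censoring probability is at most

$$P(|u|\vee|v|>B)+P(T>B)+3\alpha .$$

This is at most $\pi_0$ for suitable $B$ and $\alpha$, uniformly in $\omega$ and $\delta$. A unit projection of $X_1-X_2$ has second moment $2$ and fourth moment $12$. By Cauchy–Schwarz, the left side of (C3) is at least $2-\sqrt{24\pi_0}\ge1$. Both models therefore belong to $\mathcal G$ when $K$ exceeds an absolute constant $K_0$.

**Step 3: verification of (12).** We have

$$G_1-G_0=G_0(S_0/S_1-1)+w/(\phi S_1), \tag{13}$$

and $1/\phi$ and $1/S_1$ are bounded on the region considered by constants depending only on $B$.

For (a), the functions $P_l$ and $e^{-v}P_l$, $0\le l\le k$, are linearly independent. The matrix $\Gamma$ does not depend on $t$ and is continuous in $\delta u\in[-1,1]$, so its inverse is uniformly bounded. The quantities $r$ and $S_0/S_1-1$, and their $t$-derivatives, are $O(\delta)$. By (13), condition (12) holds for some $\delta>0$ depending only on $(k,B,\alpha)$.

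For (b), take $k\ge1$, and let constants depend only on $B$ and $\alpha$. Write $|R|_2$ for the norm in $L^2[-B,B]$. The Nikolskii and Markov inequalities give

$$\sup|R|\le Ck|R|_2,\qquad\sup|R'|\le Ck^3|R|_2$$

for polynomials $R$ of degree at most $k$. Put $\mathcal E=e^{-\delta u-v}$. For two such polynomials, expand the square below and integrate the two cosine terms by parts. This gives

$$\int_{-B}^B(R_1+R_2\mu_1)^2dv=|R_1+R_2\mathcal E|_2^2+\tfrac12|R_2\mathcal E|_2^2+O(k^4/\omega)(|R_1|_2^2+|R_2|_2^2).$$

The first two terms sum to at least $c(|R_1|_2^2+|R_2|_2^2)$. Take $\omega=C_3k^4$ with $C_3$ large. Then $\|\Gamma^{-1}\|\le C$ in operator norm, uniformly in $(t,u)$.

Let a dot denote $t\partial_t$. Directly from the definitions,

$$|\mu_0-\mu_1|\le C\delta\omega,\qquad|\dot\mu_0-\dot\mu_1|\le C\delta\omega^2,\qquad|\dot\mu_1|\le C\omega,\qquad|\dot y_0|\le C .$$

Hence $\|\dot\Gamma\|\le C\omega$, and Bessel's inequality gives $\|r\|\le C\delta\omega$ and $\|\dot r\|\le C\delta\omega^2$. It follows that $|w|+|\dot w|\le Ck\delta\omega^2$. The function $S_0/S_1-1$ and its dotted derivative are $O(\delta\omega)$. By (13),

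$$|G_1-G_0|+|\dot G_1-\dot G_0|\le Ck\delta\omega^2 .$$

Since $-\dot G_0=\alpha/\log(Bn^2)$, condition (12) holds with $\delta=ck^{-9}/\log n$.

**Step 4: indistinguishability.** For $|u|,|v|\le B$, the law of $o=(\tilde T,\Delta)$ in the modified model $j$ has four parts:

- mass $1-y_j(t_0)$ at $(0,0)$;
- mass $y_j(B)$ at $(B,0)$;
- failure density $\mu_jy_j$ on $(t_0,B)$;
- censoring density $-S_j\partial_tG_j=-\partial_ty_j-\mu_jy_j$ on $(t_0,B)$.

For other $(u,v)$ the two laws coincide. Let $\nu$ be the equal mixture of the two point masses, the uniform law on $(0,B)\times\{1\}$, and the law $-dG_0/\alpha$ on $(t_0,B)\times\{0\}$. By (12), the densities with respect to $\nu$ are bounded by $M=8Be^{B+1}$, which does not depend on $k$, $\omega$ or $n$. The identities (11), together with the $t$-derivative of the first, give (9).

For (a), take $k=\lceil8/\gamma\rceil$ and $s=n^{-\gamma/4}$. The right side of (10) tends to zero, and $\delta$ is a positive constant.

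For (b), fix $s<1$ with $(1-s^2)^{\gamma/4}\le1/(2M)$, and take $k=\lceil3\log n/\log(1/s)\rceil$. For large $n$, the right side of (10) is at most $nM(n^{-3}+2^{-n})^{1/2}$, which tends to zero. Here $\delta\ge c(\log n)^{-10}$.

In both cases, the mixtures of the two original models over $\theta$ are at total variation distance $o(1)$. Every estimator therefore satisfies

$$\mathbb P_0(|\tilde\beta_1|\ge\delta/2)+\mathbb P_1(|\tilde\beta_1-\delta|\ge\delta/2)\ge1-o(1).$$

Each term is an average of error probabilities over members of $\mathcal G$, which proves the theorem. ∎
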